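# Minimax Regret for Online Scheduling of Multi-Stage Tasks under Changing Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler processes $K$ tasks of $M$ types and seeks a high ratio of reward to cost. Each type is an unknown $H$-stage linear Markov decision process with $d$ features and $A$ actions. Huang and Liu (2026) prove regret $\tilde O(\sqrt{Md^3H^3T})$, where $T=KH$, for identically distributed arrivals, and they leave changing arrival laws open. We sharpen their bound and remove this restriction. Suppose the optimal ratio jumps fewer than $S$ times and otherwise drifts by a total of $\Delta$, and let $\ell=\min\{d,\log_2A\}$. We give a polynomial-time algorithm that knows neither $S$ nor $\Delta$ and has regret
$$\tilde O\Big(\sqrt{Md\ell T}+\sqrt{SK}+\Delta^{1/3}K^{2/3}+MdH^7\ell^3\Big).$$
A lower bound matches the first three terms, so the costs of learning the tasks and of tracking the arrivals add rather than multiply. For identically distributed arrivals, and up to logarithms, the earlier bound improves by a factor $d$ for every $K$, and by a factor $dH^{3/2}$ after a burn-in linear in $Md$.

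## 1 Introduction

A platform that runs multi-stage jobs must decide how much resource each job deserves. The answer depends on how the job responds to resources, which has to be learned. It also depends on which other jobs are arriving, because the task mix sets the value of a unit of resource. The mix can change while the behavior of each job type stays the same.

Huang and Liu (2026) model each type as a linear Markov decision process (MDP). Their algorithm COLD has regret $\tilde O(\sqrt{Md^3H^3T})$, which improves the $T^{3/4}$ rate of Xu et al. (2025). Their result shows optimality in $T$ alone and requires a fixed arrival law.

Two obstacles stand in the way of a sharp bound. First, confidence intervals that tolerate adaptively collected data cost at least an extra $\sqrt d$. Second, every change in the mix changes the resource price. Restarting at each price multiplies the regret by $\sqrt S$, while reusing data lets it influence the prices at which further data are collected. Our contributions address both obstacles.

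**Algorithm design.** We introduce CAPS (Cascaded Pricing with Shared samples). It shares samples across prices, but arranges that no shared sample influences how its own pool is filled. Convexity in the price limits the number of planning problems. Each one is solved in a number of rounds that has no polynomial dependence on $d$ for fixed $A$.

**Theoretical analysis.** We determine the minimax regret in $M,d,H,A,K,S,\Delta$, up to logarithms, once $K\ge MdH^{13}\ell^5$. The leading term scales as $\sqrt{d\log A}$ when actions are few. The best bounds we know scale as $d$, even for one task type with constant cost.

## 2 Related work

**Task-level learning.** Following Jin et al. (2020), He et al. (2023) and Agarwal et al. (2023) obtained the leading term $d\sqrt{H^3K}$ for linear MDPs. Zhao et al. (2026) give a variance-dependent version with additive term $d^5H^4$. The matching lower bound of Zhou et al. (2021) uses exponentially many actions. In these units, our bound for one type with constant cost is $\tilde O(\sqrt{d\ell H^3K}+dH^8\ell^3)$. Zhao et al. allow arbitrary initial states, whereas we use the fixed initial laws of the scheduling model.

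Several of our tools come from this literature:

- Layering data to preserve independence is due to Auer (2002) and Chu et al. (2011), who reach $\sqrt d$ in contextual bandits.
- Rerunning a learned design appears in Wagenmaker and Jamieson (2022).
- The matrix argument in Lemma 3 follows Zhang et al. (2021), and the regression weights follow Zhou and Gu (2022).
- Splitting a backup into a reference and a correction follows Sidford et al. (2018).
- Fictitious transitions to a rewarding state go back to Brafman and Tennenholtz (2002); see also Moulin et al. (2025).
- Statewise exponential weights are used by Cai et al. (2020).

**System-level scheduling.** Replacing a ratio by a priced reward is due to Dinkelbach (1967). When the options of each task are revealed, Neely (2021) proves a square-root lower bound, and Neely (2025) gives guarantees on every stationary window. Our benchmark is of the latter kind. Our nested windows resemble the method of Lepski (1990). The approximation of a convex function by $O(\epsilon^{-1/2})$ pieces is classical (Rote, 1992), and our drift lower bound uses the blocking of Besbes et al. (2015).

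## 3 Preliminaries

**Multi-task linear MDPs.** Types $m_k\in[M]$ are drawn independently from unknown laws $p_1,\dots,p_K$ that are fixed in advance. In episode $k$ the scheduler sees $m_k$ and an initial state drawn from $\nu(m_k)$. It then acts for $H$ stages, choosing among $A\ge2$ actions and observing rewards, costs and states. The task model is that of Huang and Liu (2026).

**Assumption 1.** *There is a known map $\phi$ with $\|\phi(s,a)\|_2\le1$ such that*
$$\mathbb P_h(\cdot\mid m,s,a)=\langle\phi(s,a),\mu_h(m,\cdot)\rangle,\qquad \Big\|\int U\,d\mu_h(m,\cdot)\Big\|_2\le\sqrt d\quad\text{whenever }|U|\le1.$$
*The rewards $r_h(m,s,a)\in[0,r_{\max}]$ and costs $c_h(m,s,a)\in[c_{\min},c_{\max}]$, with $c_{\min}>0$, are linear in $\phi(s,a)$ with coefficient norms at most $\sqrt d$.*

Constants may depend on $r_{\max},c_{\min},c_{\max}$. The notation $\tilde O$ hides powers of $\log(2MdT)$ and hides no dependence on $A$.

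**Regret.** Let $R_k,C_k$ be the total reward and cost of episode $k$. Let $\theta_k^\star$ be the largest ratio of expected reward to expected cost under $p_k$. Define
$$\mathcal R(K)=K\,\frac{\sum_k\mathbb E[\theta_k^\star C_k-R_k]}{\sum_k\mathbb E[C_k]}.$$
For constant $p_k$ this is exactly the regret of Huang and Liu. Each summand of the numerator is nonnegative, so gains in one period cannot offset losses in another.

The arrivals are *$(S,\Delta)$-regular* if $[K]$ splits into at most $S$ intervals inside which the increments $|\theta^\star_{k+1}-\theta^\star_k|$ sum to at most $\Delta$ in total. Identically distributed arrivals are $(1,0)$-regular.

**Prices.** Put $\varrho=c_{\min}/c_{\max}$ and rescale so that $r_h\in[0,\varrho/H]$ and $c_h\in[\varrho/H,1/H]$. This changes $\mathcal R$ and $\Delta$ by constant factors and gives $\theta_k^\star\in[0,1]$. Let $V_m^\pi,W_m^\pi$ be the expected episode reward and cost of policy $\pi$ on type $m$. Define
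$$F_m(\theta)=\max_\pi(V_m^\pi-\theta W_m^\pi),\qquad \mathrm{sub}_{m,\theta}(\pi)=F_m(\theta)-V_m^\pi+\theta W_m^\pi .$$
The function $F_m$ is convex with slopes in $[-1,-\varrho]$, and $\mathrm{sub}_{m,\theta}(\pi)$ is $1$-Lipschitz in $\theta$. Since $\sum_mp_k(m)F_m(\theta_k^\star)=0$, the played policies $\pi^k$ satisfy
$$\varrho\,\mathcal R(K)\le\sum_k\mathbb E[\theta_k^\star C_k-R_k]=\sum_k\mathbb E\big[\mathrm{sub}_{m_k,\theta_k^\star}(\pi^k)\big].\tag{1}$$

## 4 Algorithm design

For a sufficiently large constant $C$, set
$$\iota=C\log(2MdT),\quad \eta=\frac1{22\iota},\quad \beta=\frac{C\sqrt{\ell\iota}}{\eta^2},\quad J=\Big\lceil\frac{H\ell\iota}{\eta^2}\Big\rceil,$$
$$D_1=dH\ell,\qquad D_2=dH^4\ell^2,\qquad \Psi(\epsilon)=D_1/\epsilon+D_2/\sqrt\epsilon .$$
At each state, keep one action per occupied cell of a feature grid of side $1/(dT^2)$. At most $e^{\ell\iota}$ actions remain. If an instruction below is ever undefined, act arbitrarily; this happens only on a failure event.

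A *solver* of accuracy $\epsilon$ belongs to one type $m$. When called with a price $\theta$, it does one of two things:

- It *serves*, meaning that it chooses the policy of the current episode and keeps the data.
- It *answers* with a value $\hat F$ and a policy $\pi$. The answer is correct if $|\hat F-F_m(\theta)|\le\epsilon$ and $\mathrm{sub}_{m,\theta}(\pi)\le\epsilon$.

Its *charge* is the sum of $\mathrm{sub}_{m,\theta}(\pi^k)+\epsilon$ over the episodes it serves, where $\theta$ is the price of the call.

### 4.1 Tracking the price across tasks

Set $\gamma=4/\varrho^2$, $\epsilon_j=\gamma^{-j}$, $\zeta_j=\varrho\epsilon_j/4$ and $w_j=\lceil2\iota/\zeta_j^2\rceil$. Let $l_0\ge1$ be minimal with $(1-\varrho)^{l_0}\le1/(2\gamma)$. Let $L\ge1$ be minimal with
$$\epsilon_L\le\epsilon_{\min}:=\max\{(MD_1/K)^{1/2},(MD_2/K)^{2/3}\}.$$
Each type has a separate solver of accuracy $\zeta_j$ in each *slot* $(j,l)$, where $1\le j\le L$ and $0\le l<l_0$. We call $j$ the level of the slot.

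**Algorithm 1 (CAPS, episode $k$).**

1. Set $\vartheta_k^0=0$. For $j=1,\dots,L$:
   - Set $I_k^j=[\vartheta_k^{j-1}\pm\epsilon_{j-1}]\cap[0,1]$ and $\theta_k^{j,0}=\vartheta_k^{j-1}$.
   - For $l<l_0$, let $\theta_k^{j,l+1}$ be the projection onto $I_k^j$ of the mean of the reports $y^{j,l}_{k-w_j},\dots,y^{j,l}_{k-1}$. Reports from before episode 1 are zero.
   - Set $\vartheta_k^j=\theta_k^{j,l_0}$.
2. Call the solvers of type $m_k$ at the prices $\theta_k^{j,l}$, in lexicographic order, until one serves. If none does, play the policy of the last answer.
3. For every slot, let $y_k^{j,l}$ be the price plus the value of the last answer given at or before that slot in this episode. If there is none, let it be zero.

### 4.2 Reducing the number of prices

A solver is built from *grid solvers*, which accept only prices in a given finite grid. Let $\delta_i=16^{-i}$. Each step $n$, index $i$ and position (left, center, right) has its own grid solver, with accuracy $\delta_i$ and grid $4^{-n}\mathbb Z\cap[-1,2]$.

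**Algorithm 2 (solver of accuracy $\epsilon$, called at $\theta\in[0,1]$).** Start with $i=1$. For $n=1,2,\dots$:

1. Let $w=4^{-n}$, and let $c$ be a multiple of $w$ nearest to $\theta$. Call the three grid solvers of $(n,i)$ at $c-w,c,c+w$ in turn. If one serves, stop.
2. The step *passes* if $\hat F(c-w)+\hat F(c+w)-2\hat F(c)\le5\delta_i$, and *fails* otherwise.
3. If it passes and $160\delta_i\le\epsilon$, answer with the linear interpolation of $\hat F(c\pm w)$ at $\theta$ and with the center's policy. If it passes and $160\delta_i>\epsilon$, increase $i$ by one.

### 4.3 Learning within a task

Fix a type, an accuracy $\delta$ and a grid. The grid solver works with the rewards
$$f_h^\theta=\tfrac\eta4(r_h-\theta c_h+2/H)\in[0,\eta/H].$$
Their optimal values $V_h^\theta$ lie in $[0,\eta]$, and $F(\theta)=\frac4\eta\mathbb EV_1^\theta-2$.

We write $x=(s,a)$ and usually omit stage indices. The symbols $\mathbb PU$ and $\mathbb VU$ denote the mean and variance of $U_{h+1}(s')$ given $x$ at stage $h$. All state functions vanish at stage $H+1$.

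**Designs.** A design is a list of entries together with matrices $\Lambda_h$, initially $d^{-3}I$. Its *width* is $b_h(x)=\beta\|\phi(x)\|_{\Lambda_h^{-1}}$. An entry consists of a policy $\pi$ and functions $\sigma_h^2\le1$. To add it:

- Freeze the weights $\omega_h=\sigma_h^2+b_h+b_h^2$.
- Run one *pilot* episode of $\pi$ and record its *score* $\min\{1,\sum_hb_h(x_h)\}$.
- Add $\phi(x_h)\phi(x_h)^\top/\omega_h(x_h)$ to $\Lambda_h$.

The procedure $\mathrm{Cover}(\pi,\sigma^2,\epsilon)$ adds such entries in blocks of $\lceil32\iota/\epsilon\rceil$. It stops after the first block whose mean score is at most $\epsilon/32$.

A *copy* of a design consists of one further episode for each entry. To *regress* a target $Z(x,s')$ at stage $h$ on a copy, use least squares with ridge $d^{-3}$, giving each sample the weight $1/\omega_h(x)$ of its entry.

**Threads and pools.** Each requested price has a *thread*, which advances by one episode whenever that price is called. A thread has its own design. We write $\hat{\mathbb P}U$ for regression on a newly collected copy of this design, with a new copy at every use and every stage.

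Threads run in epochs $i=0,1,\dots$. For each $i$ there is also a design shared by all threads, called *pool $i$*. A pool has a single stored copy: before each pilot for a pool, the thread runs and stores one extra episode of the same policy.

A thread maintains an optimistic value $\hat Q$, an uncertainty $u$ and an envelope $\bar Y$. Define
$$\hat V=\max_a\hat Q,\qquad g=\hat V-\hat Q,\qquad \bar U=\max_a(\bar Y-g).$$
Initially $u=\bar Y=1$ and $\hat Q=Q^{\circ,\theta}$. The function $Q^{\circ,\theta}$ and a variance bound $\bar\sigma^2$ come from the warm-up described below.

In epoch $i$, put $\epsilon=2^{-i}$, $\lambda=1-11i\eta$ and $\lambda'=\lambda-5\eta$. The procedure $\mathrm{Eval}(\pi,v,\mathrm{cap})$ computes, backward in $h$,
$$Y=\min\{\mathrm{cap},\,(\lambda'+\eta)v+(1-v)\hat{\mathbb P}U\},\qquad U=\frac{\bar U}\eta\log\sum_a\pi(a\mid s)\,e^{\eta(Y-g)_+/\bar U}.$$

**Algorithm 3 (epoch $i$).** Let $\pi^1$ be uniform and $u^0=u$. For $t=1,\dots,J$:

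1. Compute $(Y^t,U^t)=\mathrm{Eval}(\pi^t,u,\lambda')$. Let $\tilde\pi^t$ draw an action from $\pi^t$ and, if $Y^t<g$ there, replace it by a maximizer of $\hat Q$.
2. Run $\mathrm{Cover}(\tilde\pi^t,\bar Y,\epsilon)$ on the thread's own design and $\mathrm{Cover}(\tilde\pi^t,\bar\sigma^2,\epsilon)$ on pool $i$. Set $u^t=\min\{u^{t-1},b^{\rm own}+b^{\rm pool}\}$.
3. Compute $(\tilde Y^t,\tilde U^t)=\mathrm{Eval}(\pi^t,u^t,Y^t)$. Set $\pi^{t+1}\propto\pi^t\exp(\eta(\tilde Y^t-g)_+/\bar U)$.

After round $J$, regress $f_h^\theta+\hat V_{h+1}$ on the stored copy of pool $i$ for every $h$, obtaining $\hat Z_h$. Put $\tilde Q=\min\{\hat Q,\hat Z+\eta^2b^{\rm pool}\}$. The next epoch uses $u^+=u^J$ and, backward in $h$,
$$\hat Q^+=\min\big\{\hat Q,\ \tilde Q-\hat{\mathbb P}(\hat V-\hat V^+)+\eta^2b^{\rm own}\big\},\tag{2}$$
$$\bar Y_h^+=\min\Big\{\lambda-11\eta,\ \frac{1-5\eta}J\sum_t\tilde Y_h^t+\frac{\eta(H-h)}H\bar Y_h+\hat Q_h-\hat Q_h^+\Big\}.\tag{3}$$

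**Answers.** A thread finishes on reaching an epoch with $2^{-i}\le\delta/32$. The grid solver keeps one common list of $\lceil C\iota/\delta^2\rceil$ initial states. While this list is incomplete, a finished thread serves with its greedy policy and adds the initial state to the list. Afterwards it answers with its greedy policy and the list average of $\frac4\eta\hat V_1-2$.

**Warm-up.** The first calls to the grid solver, whatever their prices, run a thread with $f=\hat Q=0$. This thread skips the update of $\hat Q$. It uses one separate pool for all its epochs, with variance bound $1$ and no stored copy. It stops once $2^{-i}\le\epsilon_\circ:=\max\{\sqrt\delta,1/H\}$, with outputs $u^\circ,\bar Y^\circ,\bar U^\circ$.

Next, for $h=H,\dots,1$, collect one new copy of that pool. For every grid price $\theta$, regress $f_h^\theta+V^{\circ,\theta}_{h+1}$ on it to obtain $\hat Z_h^\theta$, and set
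$$Q_h^{\circ,\theta}=\min\{\eta(H-h+1)/H,\ \hat Z_h^\theta+\eta^2b_h\},\qquad V_h^{\circ,\theta}=\max_aQ_h^{\circ,\theta}.$$
On the same copy, regress $V^{\circ,\theta}_{h+1}$ and its square, and clip the results to $\hat z_1^\theta,\hat z_2^\theta\in[0,1]$. Finally set
$$\bar\sigma^2=\min\big\{1,\ 2\max_\theta\big(\hat z_2^\theta-(\hat z_1^\theta)^2\big)_++4\bar Y^\circ\big\}.$$

Every function above can be evaluated at a given state from stored vectors and matrices. The running time is therefore polynomial in $M,d,H,A,K$.

## 5 Main results and proof sketch

**Theorem 1.** *Under Assumption 1, for every $(S,\Delta)$ for which the arrivals are $(S,\Delta)$-regular, CAPS satisfies*
$$\mathcal R(K)\le\tilde O\Big(\sqrt{Md\ell T}+\sqrt{SK}+\Delta^{1/3}K^{2/3}+(MdH^4\ell^2)^{2/3}K^{1/3}\Big).$$

The last term equals $(\sqrt{Md\ell T})^{2/3}(MdH^7\ell^3)^{1/3}$. This gives the form in the abstract, and it shows that the first term dominates the last once $K\ge MdH^{13}\ell^5$.

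For identically distributed arrivals, Theorem 1 and the trivial bound $O(K)$ also give
$$\mathcal R(K)\le\tilde O\big(\ell\sqrt{MdH^3T}\big)\quad\text{for every }K.$$
The bound stated by Huang and Liu is $\sqrt{Md^3H^3T}$ times a logarithm that is at least $\log A$.

**Theorem 2.** *Let $r_{\max}=c_{\max}=1$, $c_{\min}=1/2$, $M,H,A\ge2$, $d\ge4$, $K\ge Md\ell H$, $1\le S\le K$ and $0\le\Delta\le K$. Every algorithm has an instance satisfying Assumption 1, with $(S,\Delta)$-regular arrivals, on which*
$$\mathcal R(K)=\Omega\big(\sqrt{Md\ell T}+\sqrt{SK}+\Delta^{1/3}K^{2/3}\big).$$

In particular, after the burn-in, as many as $Md\ell H$ arbitrary changes in the task mix leave the minimax rate unchanged.

### 5.1 Proof sketch of Theorem 1

The central estimate is the following. Throughout, "with high probability" means outside an event of probability $(2MdT)^{O(1)}e^{-\iota}$.

**Proposition 1.** *Let $\Omega(K^{-1/2})\le\epsilon\le1$, and fix in advance a sequence of at most $K$ prices in $[0,1]$. With high probability, all answers of Algorithm 2 are correct and its charge is $\tilde O(\Psi(\epsilon))$.*

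Each regression target is independent of the copy on which it is regressed, so the confidence radius involves $\ell$ instead of $d$. A thread's own data estimate only functions bounded by $\bar U$. These have small variance, and the data cost $\tilde O(D_2)$ per thread. The expensive targets use the pools, whose leading cost $\tilde O(D_1/\epsilon)$ is paid once for all prices. Convexity leaves only $\tilde O(\epsilon^{-1/2})$ threads.

In Algorithm 1, the prices sent to a slot depend only on the arrivals and on earlier slots. Proposition 1 therefore applies to every slot. Each slot performs one step of a contraction whose fixed point is $\theta_k^\star$, and the nested intervals limit the harm done by stale windows. For every level $j$ at once, this yields
$$\mathcal R(K)\le\tilde O\big(M\Psi(\epsilon_L)+K\epsilon_j+S/\epsilon_j+\Delta/\epsilon_j^2\big).\tag{4}$$
The level is optimized only in the analysis.

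## 6 Conclusion

The minimax regret of multi-stage scheduling is the sum of a learning term and two tracking terms, and only the learning term depends on the size of the task models. We have not optimized the logarithms or the power of $H$ in the burn-in, and we make no empirical claim. Whether the last term of Theorem 1 can be removed remains open.

## References

Agarwal, A., Jin, Y. & Zhang, T. (2023) VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.

Auer, P. (2002) Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Besbes, O., Gur, Y. & Zeevi, A. (2015) Non-stationary stochastic optimization. *Operations Research* 63.

Brafman, R. & Tennenholtz, M. (2002) R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3.

Cai, Q., Yang, Z., Jin, C. & Wang, Z. (2020) Provably efficient exploration in policy optimization. *ICML*.

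Chu, W., Li, L., Reyzin, L. & Schapire, R. (2011) Contextual bandits with linear payoff functions. *AISTATS*.

Dinkelbach, W. (1967) On nonlinear fractional programming. *Management Science* 13.

He, J., Zhao, H., Zhou, D. & Gu, Q. (2023) Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.

Huang, Y. & Liu, X. (2026) Lyapunov-driven optimistic learning for online scheduling with multi-stage tasks. *NeurIPS*.

Jin, C., Yang, Z., Wang, Z. & Jordan, M. (2020) Provably efficient reinforcement learning with linear function approximation. *COLT*.

Lepski, O. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Moulin, A., Neu, G. & Viano, L. (2025) Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900.

Neely, M. (2021) Fast learning for renewal optimization in online task scheduling. *JMLR* 22.

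Neely, M. (2025) Adaptive optimization for stochastic renewal systems. *Mathematics* 13.

Rote, G. (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

Sidford, A., Wang, M., Wu, X., Yang, L. & Ye, Y. (2018) Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Wagenmaker, A. & Jamieson, K. (2022) Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575.

Xu, Y., Guo, H., Shao, Z. & Liu, X. (2025) No regret reinforcement learning algorithms for online scheduling with multi-stage tasks. *IJCAI*.

Zhang, Z., Ji, X. & Zhou, Y. (2021) Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

Zhao, Q., Di, Q., He, J., Zhao, H., Ji, K. & Gu, Q. (2026) Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.

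Zhou, D. & Gu, Q. (2022) Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

Zhou, D., Gu, Q. & Szepesvári, C. (2021) Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## A Roadmap of the proof

- Appendix B reduces the analysis to finitely many states and bounds the variance uniformly over prices.
- Appendix C analyzes regression and Cover.
- Appendix D proves Proposition 1.
- Appendices E and F prove Theorems 1 and 2.

For the upper bound we assume $K\ge\max\{2,MD_2\}$, since the claim is otherwise trivial. All accuracies are $\Omega(K^{-1/2})$, so a thread has at most $\iota$ epochs. Hence $\lambda\ge1/2$ and $2i\eta\le1$ throughout.

## B Structural properties of multi-task linear MDPs

**Lemma 1 (Finite models suffice).** *It suffices to bound the right side of (1) in the following setting. The benchmark uses only the retained actions. Each type and stage has $(2MdT)^{O(1)}$ reachable states. The integral bound in Assumption 1 is $3d^{3/2}$ instead of $\sqrt d$.*

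*Proof.* Optimal action values at prices in $[0,1]$ have coefficient norm $O(\sqrt d)$. Discarding actions therefore loses $O(T^{-2})$ per stage and changes each $\theta_k^\star$ by $O(K^{-2})$.

Fix a type and stage. Let $\bar\nu$ be the probability measure proportional to $\sum_i|\mu^{(i)}|$, and let $\varphi=d\mu/d\bar\nu$. Then $\|\varphi\|_2\le d^{3/2}$. By separability, for almost every $s$ we have $\langle\phi(x),\varphi(s)\rangle\ge0$ for all $x$. Put $\tau=T^{-3}$, draw $s_1,\dots,s_N$ independently from $\bar\nu$, fix any state $s_0$, and replace $\mu$ by
$$\frac{1-\tau}N\sum_i\varphi(s_i)\delta_{s_i}+\Big(\mu(\mathcal S)-\frac{1-\tau}N\sum_i\varphi(s_i)\Big)\delta_{s_0}.$$
This has integral bound $3d^{3/2}$. It is a valid kernel whenever $\|\frac1N\sum_i\varphi(s_i)-\mu(\mathcal S)\|_2\le\tau$. Likewise replace each initial law by the empirical law of $N$ draws.

Choose $N=(2MdT)^{O(1)}$ large enough. By Chebyshev's inequality, all kernels are then valid with probability at least $1-\tau$, even after conditioning on any $K$ points of each sample.

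Run the algorithm in this random model, and consider the histories that use no sample index twice. Integrating over the samples shows that their density is at least $(1-\tau)^{T+1}(1-K/N)^{T+K}$ times the true density. The two laws of the history therefore differ by $O(T\tau)=O(K^{-2})$ in total variation.

For a fixed bounded $U$, the expected value of $\sup_x|(\mathbb P^{\rm new}-\mathbb P)U|$ is $O(\tau+d^{3/2}/\sqrt N)=O(\tau)$. Apply this to the original optimal values at price $\theta_k^\star$. Backward induction and the slope bound on $F_m$ show that $\theta_k^\star$ changes by $O(H\tau)=O(K^{-2})$ in expectation.

The two modifications thus change (1) by $O(1)$, and they increase $\Delta$ by $O(1/K)$ in expectation. By concavity, the latter adds $\tilde O(K^{1/3})$ to the bound. ∎

From now on, pointwise inequalities refer to these finitely many states. The algorithm does not need to know them.

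**Lemma 2 (Variance over all prices).** *For every policy $\pi$,*
$$\mathbb E_\pi\sum_h\sup_{\theta\in[-1,2]}\mathbb VV^\theta(x_h)=O(\log^2(2H)).$$

*Proof.* Since $f^\theta\ge0$, the quantities $V_h^\theta(s_h)-\mathbb PV^\theta(x_h)$ are nonnegative, and their expected sum is at most $1$. Let $Z=V^\theta-V^{\theta'}$ satisfy $|Z|\le z$. Then
$$\mathbb E_\pi\sum_h\mathbb VZ\le\mathbb E_\pi\sum_h\big(Z_h^2-(\mathbb PZ)^2\big)\le2z\,\mathbb E_\pi\sum_h|Z_h-\mathbb PZ|\le4z.$$
The same bound holds for $Z=V^{-1}$ with $z=1$.

Divide $[-1,2]$ into $2^n$ equal parts. Each of the $2^n$ adjacent differences has $z\le2^{-n}$, so together they contribute at most $4$. Every $V^\theta$ is the sum of $V^{-1}$, at most one adjacent difference for each $0\le n\le\lceil\log_2H\rceil$, and a remainder bounded by $1/H$. Cauchy–Schwarz completes the proof. ∎

## C Statistical concentration

Fix a grid solver and a deterministic sequence of calls to it. Call a regression *decoupled* if there is a $\sigma$-field that determines its design and target, and given which the episodes of the copy are independent runs of the entries' policies.

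Regressions on newly collected copies are clearly decoupled. Regressions on the stored copy of pool $i$ are decoupled as well. A thread reads that copy only after finishing all its Cover calls in epoch $i$, and afterwards it adds entries only to later pools. Which thread advances at a given call is fixed in advance.

Consequently, the warm-up and all threads, each stopped just before it reads pool $i$, evolve without reference to the stored episodes of that pool. Take the $\sigma$-field generated by this stopped process, with those episodes left out.

**Lemma 3 (Regression).** *Consider a decoupled regression at stage $h$. Suppose its target $Z\in[0,1]$ has a linear conditional mean with coefficient norm $O(d^{3/2})$. Suppose also that its conditional variance is at most the function $\sigma_h^2$ of every entry. Then, with high probability, the error is at most $\eta^2b_h(x)$ at every $x$.*

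*Proof.* Let $\Lambda'$ be the regularized Gram matrix of the copy. We first show that $\Lambda'\succeq\Lambda/4$.

By decoupling, we may generate the copy from hidden episodes drawn alongside the pilots. Let $z_i,z_i'$ be the values of $\phi/\sqrt\omega$ in the $i$th pilot and hidden episode, and let $\Lambda_i$ be the matrix after $i$ pilots. Given the past, $z_i$ and $z_i'$ have the same law. Since $\omega\ge b^2$, both have squared $\Lambda_{i-1}^{-1}$-norm at most $\beta^{-2}$. Put
$$E_i=\sum_{j\le i}(z_jz_j^\top-2z_j'z_j'^\top),\qquad \Xi_i=\operatorname{tr}\exp\big(\tfrac{\beta^2}{10}\Lambda_i^{-1/2}E_i\Lambda_i^{-1/2}\big).$$
With the normalization $\Lambda_{i-1}$ held fixed, the exponent changes by $X=B-2B'$. Here $0\preceq B,B'\preceq I/10$, and $B,B'$ have equal conditional means. Therefore
$$e^X\preceq I+X+X^2\preceq I+B-2B'+(2B+8B')/10,$$
so $\mathbb Ee^X\preceq I$. By the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, the expected trace does not increase.

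Changing the normalization to $\Lambda_i$ conjugates the exponent by a contraction. Each ordered eigenvalue is then at most the positive part of its former value, so the trace grows by at most $d$. Hence $\mathbb E\Xi_i\le d(i+1)$. By Markov's inequality, with high probability $E_i\preceq\Lambda_i/2$ for all $i\le K$. This gives $\Lambda'\succeq\Lambda/4$.

Now condition also on the copy's pairs $x_i'$ at stage $h$. The noise of sample $i$ enters the prediction at $x$ with coefficient $\alpha_i=\phi(x)^\top\Lambda'^{-1}\phi(x_i')/\omega_i(x_i')$. Since $\omega_i\ge\sigma_i^2$ and $\omega_i\ge\beta\|\phi\|_{\Lambda^{-1}}$,
$$\sum_i\alpha_i^2\operatorname{Var}(Z_i)\le\|\phi(x)\|_{\Lambda'^{-1}}^2\le4b(x)^2/\beta^2,\qquad|\alpha_i|\le4b(x)/\beta^2.$$
The ridge bias is $O(b(x)/\beta)$. There are at most $e^{2\ell\iota}$ pairs. Bernstein's inequality and a union bound therefore give error $O(\sqrt{\ell\iota}/\beta+\ell\iota/\beta^2)\,b(x)\le\eta^2b(x)$. ∎

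**Lemma 4 (Cover).** *With high probability, the following hold.*

*(a) When $\mathrm{Cover}(\pi,\sigma^2,\epsilon)$ stops, $\mathbb E_\pi\min\{1,\sum_hb_h\}\le\epsilon/8$.*

*(b) Suppose the $n_c$ calls with accuracy $\epsilon$ on one design, possibly interleaved or incomplete, add $n$ entries, each with $\mathbb E_\pi\sum_h\sigma_h^2\le\Sigma$. Then*
$$n\epsilon\le\tilde O(D_1\Sigma/\epsilon+D_1+n_c).$$

*Proof.* We use the standard exponential supermartingale bound for adapted variables in $[0,B]$. With probability at least $1-2e^{-\iota}$, at all times, the running sum and the sum of conditional means are each at most twice the other plus $2B\iota$.

For (a), apply this bound to each block and use that widths only decrease.

For (b), consider one stage of a pilot. Put $v=\min\{1,b\}$ and $y^2=b^2/\omega$. The ratio $b^2/(\sigma^2+b+b^2)$ increases in $b$, so $y^2\ge v^2/(\sigma^2+2v)$. Hence $v\le\sigma y+2y^2$.

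The pilot multiplies $\det\Lambda_h$ by $1+y^2/\beta^2\le2$. Since $\omega\ge b\ge\|\phi\|_2/\sqrt{\operatorname{tr}\Lambda_h}$, it increases $\sqrt{\operatorname{tr}\Lambda_h}$ by at most $1/2$. Summing over all pilots and stages therefore gives $\sum y^2=O(\beta^2dH\iota)=\tilde O(D_1)$.

All blocks other than the last of each call have mean score above $\epsilon/32$. By Cauchy–Schwarz,
$$\big(n-n_c\lceil32\iota/\epsilon\rceil\big)\frac\epsilon{32}\le\sqrt{(2n\Sigma+2H\iota)\,\tilde O(D_1)}+\tilde O(D_1).$$
Solving for $n$ proves (b). ∎

In Appendices D.1 and D.2 we work on the event that Lemma 4 holds and that every regression meeting the hypotheses of Lemma 3 meets its conclusion.

## D Structural control of the solvers

### D.1 One thread

Define $\mathcal T_{\lambda,v}U=\lambda v+(1-v)\mathbb PU$. This is nondecreasing in $\lambda$ and $U$, and it is nondecreasing in $v$ when $U\le\lambda$. Let $\xi=\hat Q-f^\theta-\mathbb P\hat V$. We prove the following invariants at the start of epoch $i$:

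- **(I1)** $\hat Q\le Q^{\circ,\theta}\le\eta$ and $\xi\ge0$. Moreover, $\xi\le2i\eta^2u$ wherever $u<1$.
- **(I2)** $\mathcal T_{\lambda,u}\bar U\le\bar Y\le\lambda$.
- **(I3)** $\mathbb E\bar U_1\le\epsilon$, and $\bar U$ is at most its value in every earlier epoch.

For an ordinary thread we use two facts from Lemma 7. They are that $Q^{\circ,\theta}\ge f^\theta+\mathbb PV^{\circ,\theta}$, and that $\bar\sigma^2$ bounds the variance of every function between $V^\theta$ and $V^{\circ,\theta}$. The warm-up thread has $\hat Q=\xi=0$ and needs neither, so the argument is not circular. The invariants hold at $i=0$.

They have three consequences.

First, $0<\bar U\le\lambda$ at stages $h\le H$, and $\mathbb P\bar U\le\bar Y$. Positivity holds because $\phi\ne0$ makes all widths positive. By (I3), any $U$ with $0\le U\le\bar U$ satisfies $\mathbb VU\le\mathbb P\bar U\le\sigma^2$ for every entry of the thread's own design. Lemma 3 therefore applies to $\hat{\mathbb P}U$.

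Second, $\hat V\ge V^\theta$ and $\xi\le\eta u$ everywhere.

Third, for a policy $\pi$ let $e^\pi\in[0,\eta]$ be $\hat V$ minus the value of $\pi$ under $f^\theta$. Then
$$e^\pi=\sum_a\pi(a\mid s)(g+\xi+\mathbb Pe^\pi)\le\sum_a\pi(a\mid s)\big(g+\mathcal T_{2\eta,u}e^\pi\big).\tag{5}$$
The greedy policy has $g=0$. Backward induction with (I2) and $\lambda\ge1/2$ therefore gives
$$0\le\hat V-V^\theta\le e^{\rm greedy}\le4\eta\bar U.\tag{6}$$

**Lemma 5 (One round).** *Under the invariants, in every round $t$:*

*(a) $\mathbb Ee_1^{\tilde\pi^t}\le2\epsilon/\eta$, and $\mathbb E_{\tilde\pi^t}\bar Y_h\le3\epsilon/\eta$ for every $h$.*

*(b) $0\le\tilde U^t\le\min\{\lambda',\bar U\}$, $\ \tilde Y^t\ge\mathcal T_{\lambda',u^t}\tilde U^t$, and $\mathbb E\tilde U_1^t\le\epsilon/4$.*

*Proof.* Let $(Y,U)$ be either evaluation of the round, with uncertainty $v\in\{u,u^t\}$. Wherever $v<1$ we have $b^{\rm own}\le v$. Thus $(1-v)|\hat{\mathbb P}U-\mathbb PU|\le\eta v$ whenever the target is bounded by $\bar U$. Backward induction gives
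$$\mathcal T_{\lambda',v}U\le Y\le\mathcal T_{\lambda'+2\eta,v}U\le\mathcal T_{\lambda,v}\bar U\le\bar Y,\qquad0\le U\le\min\{\lambda',\bar U\}.\tag{7}$$
The caps respect the lower bound. In the first evaluation this follows from $U\le\lambda'$. In the second we have $\tilde U^t\le U^t$, so $Y^t\ge\mathcal T_{\lambda',u}U^t\ge\mathcal T_{\lambda',u^t}\tilde U^t$.

For $0\le y\le z$, define
$$\psi(y,z)=\frac z\eta\big(e^{\eta y/z}-1\big),\qquad\psi(0,0)=0.$$
This is the perspective of a convex function, so it is jointly convex. It equals $y\chi(y/z)$ for an increasing function $\chi$ with values in $[1,e^\eta]$. Hence it increases in $y$ and decreases in $z$, and
$$\psi(y-g,z-g)\le\psi(y,z)-g\qquad(0\le g\le y).$$

Put $\Phi=\psi(U,\bar U)\ge U$. By the definition of $U$,
$$\Phi=\sum_a\pi^t(a\mid s)\,\psi\big((Y-g)_+,\bar U\big).$$
Actions replaced by $\tilde\pi^t$ contribute zero to this sum, because $Y\le Y^t<g$ there. Using $\bar U\ge\bar Y-g$, we obtain
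$$\Phi\le\sum_a\tilde\pi^t(a\mid s)\big[\psi(Y,\bar Y)-g\mathbf 1\{Y\ge g\}\big].$$
By (7), Jensen's inequality and $e^\eta(\lambda-3\eta)\le\lambda-\eta$,
$$\psi(Y,\bar Y)\le v\,\psi(\lambda'+2\eta,\lambda)+(1-v)\mathbb P\Phi\le\mathcal T_{\lambda-\eta,v}\Phi.$$
Consequently
$$\Phi\le\sum_a\tilde\pi^t(a\mid s)\big[\mathcal T_{\lambda-\eta,v}\Phi-g\mathbf 1\{Y\ge g\}\big].\tag{8}$$

For (a), consider a trajectory of $\tilde\pi^t$ and put
$$\alpha_h=\prod_{h'<h}(1-u_{h'}),\qquad q=1-\mathbb E\alpha_{H+1},\qquad\Gamma=\mathbb E\sum_h\alpha_hg_h.$$
In the first evaluation, every action of $\tilde\pi^t$ has $Y\ge g$. Unrolling (8) gives $0\le(\lambda-\eta)q-\Gamma$. Unrolling $\bar U\ge\mathcal T_{\lambda,u}\bar U-g$ gives $\lambda q-\Gamma\le\epsilon$. Together these imply $\Gamma\le q\le\epsilon/\eta$.

Now (5) yields $\mathbb Ee_1^{\tilde\pi^t}\le\Gamma+2\eta q\le2\epsilon/\eta$. Also, $\bar Y\le\bar U+g$ and $(1-u)\mathbb P\bar U\le\bar Y$ give $\mathbb E[\alpha_h\bar Y_h]\le\epsilon+\Gamma$. Hence $\mathbb E\bar Y_h\le\epsilon+\Gamma+q\le3\epsilon/\eta$.

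For (b), the first two claims are part of (7). Unroll (8) for the second evaluation and drop the gap terms. Applying Lemma 4(a) to both designs gives
$$\mathbb E\tilde U_1^t\le\mathbb E_{\tilde\pi^t}\min\Big\{1,\sum_hu_h^t\Big\}\le\epsilon/4.\qquad∎$$

**Lemma 6 (One epoch).** *The invariants pass from epoch $i$ to epoch $i+1$.*

*Proof.* We begin with (I1). Since $V^\theta\le\hat V\le V^{\circ,\theta}$, Lemma 3 applies to the pool and gives
$$0\le\tilde Q-f^\theta-\mathbb P\hat V\le\min\{\xi,2\eta^2b^{\rm pool}\}.$$
Suppose $\xi^+\ge0$ at all later stages. Then $V^\theta\le\hat V^+\le\hat V$ at the next stage, so (6) gives
$$0\le\hat V-\hat V^+\le4\eta\bar U.\tag{9}$$
Lemma 3 therefore applies in (2), and
$$0\le\xi^+\le\min\{\xi,2\eta^2b^{\rm pool}\}+2\eta^2b^{\rm own}.$$
Where $u^+<1$, either $b^{\rm own}+b^{\rm pool}\le u^+$, or $u^+=u\ge b^{\rm own}$. In both cases $\xi^+\le2(i+1)\eta^2u^+$. By induction, (I1) and (9) hold at every stage.

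For (I2) and (I3), let $Y^{\rm av},U^{\rm av}$ be the averages of $\tilde Y^t,\tilde U^t$ over $t$. The normalizers of the exponential weights telescope:
$$\sum_t\frac{\eta\tilde U^t}{\bar U}=\log\sum_a\pi^1(a\mid s)\exp\Big(\sum_t\frac{\eta(\tilde Y^t-g)_+}{\bar U}\Big).$$
Since $\pi^1\ge e^{-\ell\iota}$, the choice of $J$ gives $Y^{\rm av}-g\le U^{\rm av}+\eta\bar U/H$ for every action. Define
$$Y'_h=(1-5\eta)Y_h^{\rm av}+\tfrac{\eta(H-h)}H\bar Y_h,\qquad U'_h=(1-5\eta)U_h^{\rm av}+\tfrac{\eta(H-h+1)}H\bar U_h.$$
The coefficients in $Y'$ sum to at most one and $g\ge0$, so $Y'-g\le U'$. Lemma 5(b), $u^+\le u^t$ and $\bar Y\ge\mathbb P\bar U$ give $Y'\ge\mathcal T_{(1-5\eta)\lambda',u^+}U'$.

By (3) and (9),
$$\bar U^+\le U'+\hat V-\hat V^+\le(1-5\eta)U^{\rm av}+5\eta\bar U.$$
The right side is at most $\bar U$, and its initial mean is at most $\epsilon/4+5\eta\epsilon\le\epsilon/2$. This proves (I3).

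Finally, $\hat Q-\hat Q^+=\mathbb P(\hat V-\hat V^+)+\xi-\xi^+\ge\mathbb P(\hat V-\hat V^+)-\eta u^+$. Hence
$$Y'+\hat Q-\hat Q^+\ge\mathcal T_{(1-5\eta)\lambda'-\eta,\,u^+}(U'+\hat V-\hat V^+)\ge\mathcal T_{\lambda-11\eta,\,u^+}\bar U^+.$$
The cap in (3) preserves this inequality because $\bar U^+\le\lambda-11\eta$. This proves (I2). ∎

### D.2 One grid solver

**Lemma 7 (Warm-up).** *For every grid price, $Q^{\circ,\theta}\ge f^\theta+\mathbb PV^{\circ,\theta}$. Every $U$ with $V^\theta\le U\le V^{\circ,\theta}$ satisfies $\mathbb VU\le\bar\sigma^2$. For every policy, $\mathbb E_\pi\sum_h\bar\sigma_h^2=\tilde O(1+H\sqrt\delta)$.*

*Proof.* Lemmas 5 and 6 apply to the warm-up thread. Its gaps vanish, so $\bar U^\circ\ge\bar Y^\circ\ge\mathbb P\bar U^\circ$ for every action. Thus $\mathbb E_\pi\bar Y_h^\circ\le\epsilon_\circ$ for every $\pi$ and $h$.

Its pool has width at most $u^\circ$ wherever $u^\circ<1$. By Lemma 3 and the cap, the Bellman residual of $Q^{\circ,\theta}$ lies in $[0,\eta u^\circ]$. Hence $e=V^{\circ,\theta}-V^\theta\in[0,\eta]$ satisfies $e\le\max_a\mathcal T_{2\eta,u^\circ}e$. Backward induction gives $e\le\bar U^\circ$, and so $\mathbb Pe^2\le\bar Y^\circ$.

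Where $u^\circ<1$, the variance estimate is within $3\eta^2u^\circ\le\bar Y^\circ$ of $\mathbb VV^{\circ,\theta}$. We also have
$$\mathbb VU\le2\mathbb VV^{\circ,\theta}+2\bar Y^\circ,\qquad\mathbb VV^{\circ,\theta}\le2\mathbb VV^\theta+2\bar Y^\circ.$$
It follows that
$$\mathbb VU\le\bar\sigma^2\le4\sup_\theta\mathbb VV^\theta+10\bar Y^\circ.$$
Where $u^\circ=1$, we have $\bar Y^\circ\ge1/2$ and $\bar\sigma^2=1$, so both inequalities hold there too. Now apply Lemma 2 and $H\epsilon_\circ\le1+H\sqrt\delta$. ∎

**Lemma 8 (Charge of a grid solver).** *Let the grid have size polynomial in $K$, and fix a call sequence with $N$ distinct prices. With high probability, all answers are correct and the charge is $\tilde O(\Psi(\delta)+ND_2)$.*

*Proof.* By (6) and (I3), the greedy policy of a finished thread has suboptimality at most $\frac4\eta\cdot4\eta\cdot\frac\delta{32}=\frac\delta2$. The same bound holds for the bias of $\frac4\eta\mathbb E\hat V_1-2$. The listed initial states are independent of all threads, so Hoeffding's inequality bounds the sampling error by $\delta/2$. Collecting the list is charged $\tilde O(1/\delta)$.

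By Lemma 5(a), an episode of a policy from epoch $i$ is charged $\tilde O(2^{-i})$. Such a policy is played only on calls with its own thread's price. We count three kinds of episodes.

*Own designs.* Apply Lemma 4(b) with $\Sigma=3H\epsilon/\eta$ and $n_c\le J$. Epoch $i$ adds $n_i$ entries, where $n_i2^{-i}=\tilde O(D_1H)$. The pilots, and likewise each copy, are therefore charged $\tilde O(D_1H)$. An epoch uses at most $(2J+1)H=\tilde O(H^2\ell)$ copies. The total is $\tilde O(D_2)$ per thread.

*Pools.* Apply Lemma 4(b) with Lemma 7 and $n_c\le NJ$. The pilots and stored episodes of all pools are charged
$$\tilde O\big(D_1(1+H\sqrt\delta)/\delta+NJ\big)=\tilde O(\Psi(\delta)+ND_2).$$

*Warm-up.* By the count above, its own design uses $\tilde O(D_2/\epsilon_\circ)$ episodes. By Lemma 4(b) with $\Sigma=H$, its pool has $\tilde O(D_1H/\epsilon_\circ^2)$ entries, and this pool is copied $H$ times. Each episode is charged $O(1)$. Since $\epsilon_\circ^{-1}\le\delta^{-1/2}$ and $\epsilon_\circ^{-2}\le H\delta^{-1/2}$, the total is $\tilde O(D_2/\sqrt\delta)$. ∎

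### D.3 Proof of Proposition 1

Give each grid solver an independent sequence of random seeds that generates the episodes it serves. Order the grid solvers by step and then by position. The calls to one of them depend only on the given prices and on the seeds of earlier ones. Lemma 8 therefore applies to each of them conditionally.

Let $\kappa(c,w)=F(c-w)+F(c+w)-2F(c)\in[0,w]$. When answers are correct, a pass implies $\kappa\le9\delta_i$ and a failure implies $\kappa>\delta_i$. Every index used has $\delta_i\ge\epsilon/2560$. Failures therefore cease once $4^{-n}\le\epsilon/2560$, and there are $O(\log(2/\epsilon))$ steps. In particular, the grids have polynomial size.

*Transfer between prices.* Suppose $(c,w)$ passes at index $i$, and let $\bar F$ be the chord of $F$ over $[c-w,c+w]$. The function $\bar F-F$ is concave and nonnegative there, with midpoint value $\kappa/2$. Hence it is at most $\kappa$.

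For any policy, $\bar F(\theta)-V^\pi+\theta W^\pi$ is affine and nonnegative on the interval. Its value at any point within $7w/8$ of $c$ is at least $1/16$ of its maximum. Thus
$$\mathrm{sub}_\theta(\pi)\le16\big(\mathrm{sub}_{\theta'}(\pi)+9\delta_i\big)\qquad\text{whenever }|\theta'-c|\le7w/8.\tag{10}$$
Taking $\theta'=c$ shows that the answered policy is correct. The interpolated value has error at most $10\delta_i$.

Every price queried at a later step lies within $3w/8$ of $\theta$, and hence within $7w/8$ of $c$. Apply (10) to the most recent pass. A served episode is then charged at most a constant times its charge in the grid solver. Before the first pass the same is true, because $\mathrm{sub}_\theta\le1=16\delta_1$.

*Number of prices.* For fixed $w$, the sum of $\kappa(c,w)$ over centers $c\in[0,1]$ telescopes to at most $w$. So at most $\min\{2/w,\,w/\delta_{i_0}\}\le\sqrt2\cdot4^{i_0}$ centers can fail at index $i_0$.

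Suppose a call reaches $(n,i)$ and its last failure had index $i_0$. That failure occurred $i-i_0+1$ steps earlier, and its center leaves $O(4^{i-i_0})$ possibilities for the current center. If there was no failure, then $n=i$ and there are $O(4^i)$ centers.

Each grid solver of index $i$ therefore receives $O(i4^i)=\tilde O(\delta_i^{-1/2})$ distinct prices. Summing Lemma 8 over the $\tilde O(1)$ grid solvers proves the proposition. ∎

## E Final synthesis and proof of Theorem 1

The reports $y^{j,l}$ depend only on the types and on the seeds of slots up to $(j,l)$. Hence the whole call sequence of a slot depends only on the types and on the seeds of earlier slots. Proposition 1 applies conditionally to every solver. With high probability, all answers are correct, and the solvers of levels at most $j$ have total charge $\tilde O(M\Psi(\epsilon_j))$.

### E.1 Price error

For $\theta\in[0,1]$, define
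$$G_m(\theta)=\theta+F_m(\theta)\in[0,1],\qquad\bar G_k=\sum_mp_k(m)G_m.$$
These maps are $(1-\varrho)$-Lipschitz, and $\bar G_k(\theta_k^\star)=\theta_k^\star$. The prices of episode $k$ are determined before $m_k$ is drawn. By Azuma's inequality, with high probability, every average of $G_{m_k}(\theta_k^{j,l})-\bar G_k(\theta_k^{j,l})$ over $w_j$ consecutive episodes has absolute value at most $\zeta_j$. We work on these events.

**Lemma 9.** *Let $X_j=\sum_k(|\vartheta_k^j-\theta_k^\star|-\epsilon_j)_+$. For $1\le j\le L$,*
$$X_j\le\tilde O(B_j),\qquad B_j:=M\Psi(\epsilon_j)+S/\epsilon_j+\Delta/\epsilon_j^2.$$

*Proof.* By the nested projections, within one episode,
$$\text{any two prices of levels at least }j\text{ differ by at most }4\epsilon_{j-1}.\tag{11}$$
If episode $k$ is served at a level $j_k\le j$, set $\mathrm{err}_k=5\gamma^2\epsilon_{j_k}$. Otherwise set $\mathrm{err}_k=0$. We claim that
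$$|y_k^{j,l}-G_{m_k}(\theta_k^{j,l})|\le\zeta_j+\mathrm{err}_k.$$
This is clear if slot $(j,l)$ answered. Otherwise the last answer came from level $j_k-1$ or $j_k$, and (11) applies. If there was no answer at all, then $j_k=1$ and the error is at most $1$. The bound on charges gives $\sum_k\mathrm{err}_k=\tilde O(M\Psi(\epsilon_j))$.

Let $e_k^l=|\theta_k^{j,l}-\theta_k^\star|$, and let $x_k$ be the distance from $\theta_k^\star$ to $I_k^j$. Then $\sum_kx_k=X_{j-1}$. Call $k$ *settled* if $k-w_j,\dots,k$ lie in one interval of the regular partition.

At most $Sw_j$ episodes are unsettled. For these, $e_k^{l+1}\le x_k+2\epsilon_{j-1}$. For settled $k$, projection is nonexpansive, so
$$e_k^{l+1}\le x_k+2\zeta_j+\frac1{w_j}\sum_{k'=k-w_j}^{k-1}\Big[(1-\varrho)e_{k'}^l+\mathrm{err}_{k'}+|\theta_{k'}^\star-\theta_k^\star|\Big].$$

Define $\tau_0=\epsilon_{j-1}$ and $\tau_{l+1}=(1-\varrho)\tau_l+2\zeta_j$. The choices of $l_0$ and $\zeta_j$ give $\tau_{l_0}\le\epsilon_j$. The sums $E_l=\sum_k(e_k^l-\tau_l)_+$ satisfy $E_0=X_{j-1}$ and
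$$E_{l+1}\le(1-\varrho)E_l+X_{j-1}+\sum_k\mathrm{err}_k+2\epsilon_{j-1}Sw_j+w_j\Delta.$$
Here we used that each episode, and each increment of $\theta^\star$, lies in at most $w_j$ windows. Therefore
$$X_j\le E_{l_0}\le\big(X_{j-1}+\tilde O(B_j)\big)/\varrho.$$
Finally, $X_0=0$ and $B_{j-1}\le\gamma^{-1/2}B_j=(\varrho/2)B_j$. The recursion thus sums geometrically. ∎

### E.2 Final regret bound

Fix $1\le j\le L$. Suppose episode $k$ is played for price $\theta$ at level $j_k$, where $j_k=L$ if no solver serves. By (11),
$$\mathrm{sub}_{m_k,\theta_k^\star}(\pi^k)\le\mathrm{sub}_{m_k,\theta}(\pi^k)+4\gamma(\epsilon_j+\epsilon_{j_k})+|\vartheta_k^j-\theta_k^\star|.$$
Over served episodes, the terms $\mathrm{sub}_{m_k,\theta}(\pi^k)+4\gamma\epsilon_{j_k}$ sum to $\tilde O(M\Psi(\epsilon_L))$. In every other episode they are $O(\epsilon_L)$. The last term sums to at most $K\epsilon_j+X_j$.

For large $C$, the failure events have total probability at most $1/K$ and contribute at most $1$ to (1). Lemma 9 therefore gives (4).

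By the definition of $\epsilon_{\min}$, we have $M\Psi(\epsilon_L)=O(K\epsilon_{\min})$. Choose the least $j\ge1$ with
$$\epsilon_j\le\bar\epsilon:=\max\{\epsilon_{\min},\ (S/K)^{1/2},\ (\Delta/K)^{1/3}\}.$$
We may assume $\bar\epsilon\le1$. Then $j\le L$ and $\epsilon_j\ge\bar\epsilon/\gamma$, so (4) is $\tilde O(K\bar\epsilon)$. This is the bound of Theorem 1. ∎

## F Proof of Theorem 2

We use the original units. It suffices to force each of the three terms separately.

### F.1 Learning the tasks

We adapt the construction of Zhou et al. (2021) by splitting its coordinates among random contexts. Let
$$n=\min\{\lfloor\log_2A\rfloor,\,d-2\},\qquad B=\lfloor(d-2)/n\rfloor,\qquad\delta^2=\frac{MB}{128KH}.$$
Then $n\ge\ell/2$, $nB\ge d/4$ and $n\delta\le1/(8H)$.

Arrivals are uniform and all costs equal one. The states are $B$ contexts with reward zero and an absorbing goal with reward one. Actions are vectors in $\{\pm1\}^n$, and any surplus actions are duplicates. Each episode starts at a uniform context.

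From context $b$, action $a$ reaches the goal with probability $\frac1{4H}+\delta\langle a,z_{m,h,b}\rangle$, where $z_{m,h,b}\in\{\pm1\}^n$ is unknown. Otherwise it moves to a uniform context. After padding with zeros, this model is realized by
$$\phi(b,a)=\Big(\tfrac1{\sqrt2},\tfrac{e_b\otimes a}{\sqrt{2n}},0\Big),\qquad\phi(\text{goal},a)=(0,0,1),$$
$$\mu(\text{goal})=\Big(\tfrac{\sqrt2}{4H},\sqrt{2n}\,\delta z_{m,h},1\Big),\qquad\mu(b')=\tfrac1B\Big(\sqrt2\big(1-\tfrac1{4H}\big),-\sqrt{2n}\,\delta z_{m,h},0\Big).$$
The vector of total variations has squared norm $3+8n^2B\delta^2\le d$. The reward and cost vectors are $(0,0,1)$ and $(\sqrt2,0,1)$. So Assumption 1 holds.

Under any policy, the goal is avoided throughout with probability at least $1/2$. An episode therefore visits a given triple $(m,h,b)$ with probability between $1/(2MB)$ and $1/(MB)$. For $h\le H/2$, each wrong coordinate of the action adds at least $2\delta(H-h)/2\ge\delta H/2$ to its optimal-value gap.

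Flip one coordinate of $z_{m,h,b}$. This changes one Bernoulli parameter in $[1/(8H),1/2]$ by $2\delta$. The relative entropy between the two laws of the history is thus at most $64H\delta^2K/(MB)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given the earlier episodes, the current episode has the same law under both models up to and including its stage-$h$ action. Averaged over the two signs, the probability of visiting $(m,h,b)$ and choosing this coordinate wrongly is therefore at least $1/(8MB)$.

Average over all signs, and sum over episodes and coordinates. Dividing by the episode cost $H$ shows that some instance has
$$\mathcal R(K)\ge\frac1H\cdot K\cdot M\lfloor H/2\rfloor Bn\cdot\frac1{8MB}\cdot\frac{\delta H}2=\Omega\big(n\sqrt{MBHK}\big)=\Omega\big(\sqrt{Md\ell T}\big).$$

### F.2 Tracking the arrivals

Use one state and two arriving types. The first action has feature $e_1$, and all others have feature $e_2$. For type 1, the first action has per-stage reward and cost $(1/2,1/2)$, and the others have $(3/4,1)$. For type 2, every action has $(1/4,1)$.

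Take $S'\le K$ blocks of length $n=\lfloor K/S'\rfloor$, and attach any remaining episodes to the last block. Put $\delta=1/(8\sqrt n)$. In each block, type 1 has probability $1/2+z\delta$ for an independent uniform sign $z$.

At price $1/2$, the optimal expected net reward per stage is $z\delta/2$. As a function of the price, its slopes lie in $[-1,-1/2]$. Hence $\theta^\star-1/2$ has sign $z$ and magnitude in $[\delta/2,\delta]$.

At price $\theta^\star$, the first action of type 1 beats the others by $(\theta^\star-1/2)/2$. The correct choice is therefore determined by $z$, and a wrong choice loses at least $\delta/4$ per stage.

During the first $n$ episodes of a block, flipping its sign gives relative entropy at most $4n\delta^2/(1/4-\delta^2)\le1/2$. Type 1 arrives with probability at least $3/8$. By Pinsker's inequality, each stage has a wrong choice with average probability at least $3/32$. Thus some sign sequence has
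$$\mathcal R(K)=\Omega(S'n\delta)=\Omega(\sqrt{S'K}).$$

Taking $S'=S$ gives the second term.

For the third term, suppose $\Delta\ge K^{-1/2}$ and take $S'=\lfloor\Delta^{2/3}K^{1/3}\rfloor$. The total variation of $\theta^\star$ is at most $2S'\delta\le\Delta$. The arrivals are thus $(1,\Delta)$-regular, and the regret is $\Omega(\Delta^{1/3}K^{2/3})$. If $\Delta<K^{-1/2}$, the third term is smaller than the second. ∎
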